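\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{LP decoding of expander codes: a proof without matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary code of length $n$ whose Tanner graph has variable degree $c$ and expands every set of at most $\delta n$ variable nodes by a factor of at least $\epsilon c$.

Viderman (2012), sharpening a theorem of Feldman et al.\ (IEEE IT, 2007), showed that LP decoding corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors when $\epsilon>\frac23$ and $\epsilon c$ is an integer.

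We give a short, self-contained proof that uses no dual witness, matching or flow, and does not need $\epsilon c$ to be an integer. Its main inequality also shows that if the check degrees are bounded by a constant, then LP decoding corrects a constant fraction of errors for every $\epsilon>\frac12$.
\end{abstract}

\section{Introduction}
Expander codes are a basic example of codes that can be decoded efficiently from a constant fraction of \emph{adversarial} errors. Such a code is specified by a Tanner graph \cite{Tan81} in which the variable nodes have degree $c$, and any $s\le\delta n$ of them have at least $\epsilon cs$ neighbors together (Definition~\ref{def:expander}). Sipser and Spielman \cite{SS96} decoded regular expander codes in linear time for $\epsilon>3/4$. Feldman et al.\ \cite{FMSSW07} analyzed the linear programming (LP) decoder of \cite{FWK05}, and found that it corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors if $\epsilon>\frac23+\frac1{3c}$ and $\epsilon c$ is an integer. Viderman \cite{Vid12} relaxed the first condition to $\epsilon>2/3$. Combinatorial decoders with comparable or better guarantees appear in \cite{Vid13,CCLO23}.

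The proofs of the LP bound that we know of all construct a matching, which assigns private checks to the corrupted bits and to certain bits near them. Feldman et al.\ obtain the matching from the max-flow min-cut theorem and convert it into a solution of the dual LP. Viderman obtains a simpler matching from Hall's theorem, and verifies the resulting dual solution on three classes of nodes. Kelley and Sridhara \cite[Theorem~1]{KS07} avoid the dual LP, for $\epsilon>\frac23+\frac1{3c}$, by adding up primal constraints. They too use Hall's theorem, to decide which constraints to add.

We show that no matching is needed. Take the deviation of an LP optimum from the transmitted codeword, restrict it to $\lfloor\delta n\rfloor$ coordinates that include the corrupted ones, and \emph{double it on the corrupted coordinates}. Let every check record the largest entry it sees, and add up the records. Expansion bounds this sum from below, the LP constraints bound it from above, and the two bounds force the deviation to be zero.

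The doubling step is what replaces the matching, and the other ingredients have precedents. The lower bound on the sum is a form of a lemma of Berinde et al.\ \cite[Lemma~9]{BGIKS08}, who used it for sparse recovery over the reals with expansion above $5/6$. The passage to the primal constraints is standard, and our choice of coordinates is a variant of the enlarged error set of \cite{FMSSW07,Vid12}. We prove all of these below, in a few lines each.

Viderman \cite{Vid12} also asked whether expansion above $1/2$ is enough to decode regular expander codes from a constant fraction of errors in polynomial time. At $\epsilon=1/2$ the minimum distance can be $2$ \cite{Vid13}. Iterating our main inequality gives a positive answer whenever the check degrees are bounded by a constant. We are not aware of an earlier proof of this. We make no claim about decoding in \emph{linear} time in this range, which is conjectured in \cite{COSS23}.

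\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$. For $T\subseteq[n]$ and $x\in\R^n$, put $\overline T=[n]\setminus T$ and $x(T)=\sum_{i\in T}x_i$. A maximum over the empty set is $0$. Binary words are also viewed as points of $\R^n$.

\begin{definition}[Expander codes]\label{def:expander}
Let $G=([n],R,E)$ be a bipartite graph with variable nodes $[n]$ and check nodes $R$, and let $N(\cdot)$ denote the neighborhood of a node or of a set of nodes. A binary word \emph{satisfies} $j\in R$ if it has even weight on $N(j)$. The words that satisfy all checks form a code $C\subseteq\F_2^n$ with Tanner graph $G$.

For $\epsilon,\delta\in(0,1]$, we call $C$ a \emph{$(c,\epsilon,\delta)$-expander code} if all variable nodes of $G$ have degree $c\ge1$, and $|N(T)|\ge\epsilon c|T|$ whenever $T\subseteq[n]$ and $|T|\le\delta n$.\footnote{The upper bounds on $\epsilon$ and $\delta$ are only a convenience. Single nodes force $\epsilon\le1$ once $\delta n\geq1$. If $\delta>1$ is allowed, Proposition~\ref{prop:set} holds with $S=[n]$, and nothing else changes.}
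\end{definition}

\begin{definition}[LP decoding \cite{FWK05}]
For $j\in R$, let $P_j\subseteq[0,1]^n$ be the convex hull of the binary words that satisfy $j$. On input $w\in\F_2^n$, the \emph{LP decoder} minimizes $\sum_i|z_i-w_i|$ over all $z\in[0,1]^n$ that lie in every $P_j$. It \emph{corrects $t$ errors} if, whenever $w$ differs from a codeword $v$ in at most $t$ coordinates, $v$ is the only minimizer.
\end{definition}

The objective is affine on $[0,1]^n$, so this is a linear program. It is well known to be solvable in polynomial time \cite{FWK05}. Indeed, the even-weight words on $N(j)$ are the source-to-sink paths of a layered graph that tracks the running parity, so each $P_j$ is described by a unit flow in a graph of size $O(|N(j)|)$. Only the correctness of the decoder has to be proved.

\section{Main Result}
The following is the main theorem of \cite{Vid12}. For $\epsilon>\frac23+\frac1{3c}$ it is due to Feldman et al.\ \cite{FMSSW07}.

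\begin{theorem}[\cite{Vid12}]\label{thm:old}
Let $C\subseteq\F_2^n$ be a $(c,\epsilon,\delta)$-expander code with $\epsilon>\frac23$ and $\epsilon c$ an integer. Then LP decoding corrects $\frac{3\epsilon-2}{2\epsilon-1}(\lfloor\delta n\rfloor-1)$ errors, in polynomial time.
\end{theorem}

We prove it in the following form, which contains Theorem~\ref{thm:old} and has no integrality assumption.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $C\subseteq\F_2^n$ be a $(c,\epsilon,\delta)$-expander code with $\epsilon>\frac23$. Then LP decoding corrects $t$ errors, in polynomial time, for every $t<\frac{3\epsilon-2}{2\epsilon-1}\lfloor\delta n\rfloor$.
\end{theorem}

The same method reaches smaller $\epsilon$, with a radius that depends on the check degrees.

\begin{theorem}\label{thm:half}
Let $C\subseteq\F_2^n$ be a $(c,\epsilon,\delta)$-expander code with $\epsilon>\frac12$ whose checks have degree at most $d$. Let $m$ be a positive integer with $\left(\frac{1-\epsilon}{\epsilon}\right)^m<\frac12$. Then LP decoding corrects $\delta n/(cd)^m$ errors, in polynomial time.
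\end{theorem}

Section~\ref{sec:opt} derives two standard inequalities for an LP optimum. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:half}, which is not needed for the main theorem, proves Theorem~\ref{thm:half}.

\section{Two inequalities for an LP optimum}\label{sec:opt}
From now on, $v\in C$ is the transmitted codeword, $w$ is the received word, and $U$ is the set of coordinates on which they differ. Fix any minimizer $z$ of the LP and set
\[
x_i=|z_i-v_i| \qquad (i\in[n]).
\]
Our goal is to show that $x=0$. All we use about $x$ is that it is nonnegative and obeys the next lemma, which goes back to \cite{FWK05} (see also \cite[Lemmas~7 and~8]{DSV12}).

\begin{lemma}\label{lem:opt}
The vector $x$ satisfies
\begin{align}
2x_i&\le x(N(j)) \qquad\text{for all } j\in R \text{ and } i\in N(j), \label{eq:check}\\
x(\overline U)&\le x(U). \label{eq:cost}
\end{align}
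\end{lemma}
\begin{proof}
The map $z\mapsto x$ is affine on $[0,1]^n$, and on binary words it is addition of $v$ modulo $2$. As $v$ satisfies $j$, the map sends $P_j$ into itself, so $x\in P_j$. Inequality \eqref{eq:check} holds for the binary words that satisfy $j$, since none of them has exactly one $1$ on $N(j)$. Hence it holds on their convex hull $P_j$.

Next, $|z_i-w_i|$ equals $1-x_i$ for $i\in U$ and $x_i$ for $i\notin U$. So $z$ has cost $|U|-x(U)+x(\overline U)$, while the feasible point $v$ has cost $|U|$. Optimality of $z$ gives \eqref{eq:cost}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
We begin with the main inequality. It is valid for every $\epsilon$.

\begin{proposition}\label{prop:key}
Let $A\subseteq S\subseteq[n]$ with $|S|\le\delta n$. Suppose that every variable node outside $S$ has at most $b$ neighbors in $N(A)$. Then
\[
\epsilon c\,x(A)\le(1-\epsilon)c\,x(S)+b\,x(\overline S).
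\]
\end{proposition}
\begin{proof}
Let $y$ equal $2x$ on $A$, $x$ on $S\setminus A$, and $0$ elsewhere. For every check $j$,
\[
\max_{i\in N(j)}y_i\le
\begin{cases}
x(N(j)) & \text{if } j\in N(A), \text{ by \eqref{eq:check}, since } y\le 2x,\\
x(N(j)\cap S) & \text{if } j\notin N(A), \text{ since no neighbor of $j$ was doubled.}
\end{cases}
\]
Sum over $j$. On the right, $x_i$ is counted $c$ times if $i\in S$, and at most $b$ times otherwise. On the left, the sum is at least $\epsilon c\sum_iy_i$, by expansion of the level sets of $y$ (Lemma~\ref{lem:level} below). Therefore
\[
\epsilon c\,\bigl(x(A)+x(S)\bigr)\le c\,x(S)+b\,x(\overline S).\qedhere
\]
\end{proof}

To make $b$ small, we fill $S$ greedily. Write $k=\lfloor\delta n\rfloor$.

\begin{proposition}\label{prop:set}
If $|U|<k$, there is a set $S$ with $U\subseteq S\subseteq[n]$ and $|S|\le k$ such that every variable node outside $S$ has at most
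\[
b=\frac{(1-\epsilon)ck}{k-|U|}
\]
neighbors in $N(U)$.
\end{proposition}
\begin{proof}
Form $S$ by adding to $U$ the $k-|U|$ nodes of $\overline U$ with the most neighbors in $N(U)$. If a node outside $S$ has $a$ neighbors in $N(U)$, then each added node has at least $a$, and so has at most $c-a$ neighbors outside $N(U)$. Thus $\epsilon ck\le|N(S)|\le ck-a(k-|U|)$, which says that $a\le b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $|U|<\frac{3\epsilon-2}{2\epsilon-1}k$, or equivalently $(1-\epsilon)k<(2\epsilon-1)(k-|U|)$. Then $|U|<k$, and Proposition~\ref{prop:set} provides $S$ and $b$ with
\[
(1-\epsilon)c\le b<(2\epsilon-1)c.
\]
Apply Proposition~\ref{prop:key} with $A=U$, subtract $(1-\epsilon)c\,x(U)$ from both sides, and use \eqref{eq:cost}:
\[
(2\epsilon-1)c\,x(U)\le(1-\epsilon)c\,x(S\setminus U)+b\,x(\overline S)\le b\,x(\overline U)\le b\,x(U).
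\]
Since $b<(2\epsilon-1)c$, we get $x(U)=0$. Now \eqref{eq:cost} gives $x=0$, that is, $z=v$.
\end{proof}

\subsection{Expansion of level sets}
It remains to justify the lower bound in the proof of Proposition~\ref{prop:key}. It is a restatement of \cite[Lemma~9]{BGIKS08}.

\begin{lemma}\label{lem:level}
If $y\in\R^n$ is nonnegative and has at most $\delta n$ nonzero entries, then
$\sum_{j\in R}\max_{i\in N(j)}y_i\ge\epsilon c\sum_iy_i$.
\end{lemma}
\begin{proof}
For $\theta>0$, the set $T_\theta=\{i: y_i>\theta\}$ has at most $\delta n$ elements, and $j\in N(T_\theta)$ exactly when $\max_{i\in N(j)}y_i>\theta$. Hence
\[
\sum_{j\in R}\max_{i\in N(j)}y_i=\int_0^\infty|N(T_\theta)|\,d\theta\ge\epsilon c\int_0^\infty|T_\theta|\,d\theta=\epsilon c\sum_iy_i.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:half}}\label{sec:half}
When the check degrees are bounded, we can afford to put all of $N(N(A))$ into $S$, which makes $b=0$. We do so repeatedly. Passing through a chain of growing sets in this way is similar in spirit to the spread boosting of Guruswami, Lee and Razborov \cite{GLR10}.

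\begin{proof}[Proof of Theorem \ref{thm:half}]
Suppose that $|U|\le\delta n/(cd)^m$. Let $U_0=U$ and $U_{r+1}=N(N(U_r))$. These sets are nested, and $|U_r|\le(cd)^r|U|\le\delta n$ for $r\le m$. No variable node outside $U_{r+1}$ has a neighbor in $N(U_r)$. So for $r<m$, Proposition~\ref{prop:key} with $A=U_r$, $S=U_{r+1}$ and $b=0$ gives $x(U_r)\le\frac{1-\epsilon}{\epsilon}\,x(U_{r+1})$. Also $x(U_m)\le x([n])\le2x(U)$ by \eqref{eq:cost}. Altogether,
\[
x(U)\le\Bigl(\frac{1-\epsilon}{\epsilon}\Bigr)^m x(U_m)\le2\Bigl(\frac{1-\epsilon}{\epsilon}\Bigr)^m x(U).
\]
The last coefficient is less than $1$, so $x(U)=0$, and $x=0$ by \eqref{eq:cost}.
\end{proof}

\end{document}
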